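# Estimating functions for stationary recurrent events: a sharp logarithmic bias bound under second-moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating functions for recurrent events are summed up to the gap time that contains the censoring time. They are unbiased when the mean is correctly specified given the entire history. We determine what remains of this property when the history is not modelled. Suppose that the gap times and the centred terms of the estimating function are jointly stationary, that the gap times are bounded away from zero, and that the variances of both partial sums grow at most linearly. Then the bias per subject in a study of length $C$ is $O(\log C)$, without any mixing condition. This order is attained. For every large integer $C$ we construct stationary, ergodic, pairwise independent gap times, any $\lfloor C/3\rfloor+1$ consecutive ones being independent, for which the bias has order $\log C$. For stationary gap times whose conditional mean is constant given the last $k\le C/3$ gaps, the worst-case order is $C/k+\log C$.

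**Keywords and phrases:** Estimating functions, Recurrent events, Marginal models, Wald's identity, Renewal function.

**Contents.** 1 Introduction. 2 The model and basic assumptions. 3 Upper bounds for the bias. 4 The sharpness of the bounds. 5 The asymptotic bias of estimators. 6 Comparison with similar results and conclusion. A Remaining proofs.

## 1. Introduction

### 1.1. Background

A subject followed for a time $C$ produces gap times $Y_1,Y_2,\ldots$ between occurrences of an event. It is natural to treat them as longitudinal responses and to use the estimating equations of Liang and Zeger [10]. If the number of responses is fixed, the working independence equations are unbiased as soon as each marginal mean is correct, even with time-varying covariates [14]. With gap times, the number of responses is determined by the responses themselves, and a correct marginal mean no longer suffices.

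The method developed in [12], [2] and by Schiopu-Kratina, Liu, Alvo and Bergeron [15] specifies the mean and variance of each gap time given the whole past. The estimating function is then a stopped martingale. Its unbiasedness is Proposition 2.1 of [15], on which the imputation method and the asymptotic theory of that article rest. Section 2.4 of [15] links the method with marginal models, and Section 5 points out how cumbersome a full-history model becomes as events accumulate. We ask how far the unbiasedness result extends when only a marginal or finite-lag mean is correct.

In the simplest case the question concerns Wald's identity. Let $S_j=Y_1+\cdots+Y_j$, let $\tau$ be the first $j$ with $S_j\ge C$, and let $\mu=E[Y_1]$. The bias is $E[S_\tau]-\mu E[\tau]$. It vanishes for i.i.d. gaps, and Lorden's inequality [11] then bounds $E[\tau]-C/\mu$ uniformly in $C$ when the variance is finite. Bounded corrections are available for $m$-dependent sequences [6], for Markov random walks under ergodicity conditions [5], and for regenerative increments [7]. Renewal theorems for weakly dependent stationary sequences are given in [1] and [9]. These hypotheses constrain the joint law of the whole sequence, whereas a marginal analysis describes only means and covariances.

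### 1.2. Our contribution

We work with stationary sequences that have finite second moments and gap times bounded away from zero.

Theorem 3.1 bounds the bias in terms of the variances of two partial sums. When these variances grow at most linearly, the bound is $O(\log C)$. For bounded weights, the same order holds for the limit of the imputed estimating function of [15], without the condition (B) used there (Theorem 5.1).

Theorem 4.1 shows that the logarithm cannot be removed. In our example the gap times take the values 1 and 2 and are pairwise independent, so working independence is the true covariance structure. Each gap is also independent of the preceding $\lfloor C/3\rfloor$ gaps, about half of the expected number in the study. The censored gap is known exactly, so imputation plays no part in the bias. It follows that $\log C$ is also the worst-case order of the renewal remainder $E[\tau]-C/\mu$ in our class. We have found neither bound in the literature.

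Section 2 fixes the notation. The upper bounds are in Section 3, together with a weighting that removes the logarithm under further conditions. The examples are in Section 4. Section 5 turns to the estimators, and Section 6 discusses related arguments and the limits of the results.

## 2. The model and basic assumptions

### 2.1. Model assumptions and examples

Subjects are i.i.d., and we omit the subject index when possible. Events occur at times $0=S_0<S_1<\cdots$, and the censoring time $C$ is nonrandom. As in [15], put
$$f_j(\theta)=V_j^{-1}(\theta)\frac{\partial\mu_j(\theta)}{\partial\theta},\qquad Z_j(\theta)=\frac{Y_j-\mu_j(\theta)}{V_j(\theta)},$$
where $\mu_j(\theta)$ and $\sigma^2V_j^2(\theta)$ are the specified mean and variance.

We write $\psi_j$ for a real-valued term of an estimating function at the true parameter. It may be a component of $f_j(\theta_0)Z_j(\theta_0)$, or a term of the overdispersion equation. Let
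$$u_w=\operatorname{var}(\psi_1+\cdots+\psi_w),\qquad v_w=\operatorname{var}(S_w)\qquad(w=1,2,\ldots).$$

**Assumption (S).** The sequence $(Y_j,\psi_j)$ is strictly stationary with finite second moments, $E[\psi_1]=0$, and $Y_1\ge1$.

Any positive lower bound for the gaps becomes 1 after a change of time unit. It implies $\tau\le\lceil C\rceil$, which is condition (T2) of [15]. We take $C\ge\mu=E[Y_1]$ and put $m=\lfloor C/\mu\rfloor$.

**Condition (L).** There are constants $\alpha,\beta$ such that $u_w\le\alpha^2w$ and $v_w\le\beta^2w$ for all $w$.

Condition (L) holds if both sequences have absolutely summable autocovariances.

**Example 2.1.** Let $(Y_j,x_j)$ be stationary with $Y_j\ge1$. Suppose that $\mu_j$ and $V_j$ are fixed functions of $(\theta,x_j)$ and that $E[Y_j\mid x_j]=\mu_j(\theta_0)$. Then (S) holds for each component of $f_jZ_j$, provided the second moments exist. The covariate $x_j$ may include finitely many earlier gap times.

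**Example 2.2.** In the model with a constant mean, $\psi_j=Y_j-\mu$ and $u_w=v_w$.

**Remark 2.1.** If the assumptions hold conditionally on baseline covariates, or on a random censoring time, our upper bounds apply conditionally.

We extend the stationary sequence to all $j\in\mathbb Z$, keeping $S_0=0$ and $S_j-S_{j-1}=Y_j$. The number of points $S_j$ in $(s,t]$ is denoted $N(s,t]$, and is at most $\lceil t-s\rceil$. We write $\|\cdot\|$ for the $L^2$ norm. The positive constants $c$ and $K$ may change between occurrences, and never depend on $C$ or $k$.

### 2.2. Stopped estimating functions

Let $J_j=I\{S_{j-1}<C\}$. The contribution of one subject to (2.8) or (2.9) of [15] is
$$g=\sum_{j=1}^{\tau}\psi_j=\sum_{j\ge1}\psi_jJ_j .$$
To allow weights that vary with the occasion, we bound
$$B(C)=\sum_{j\ge1}\big|E[\psi_jJ_j]\big|\ \ge\ |E[g]|.$$
The last term of $g$ is the one that has to be imputed. Its expected size is bounded in $C$.

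**Lemma 2.1.** *Under (S), $E|\psi_\tau|\le E[|\psi_1|(Y_1+1)]$.*

*Proof.* Shifting the $j$th term by $j-1$ places gives
$$E|\psi_\tau|=\sum_{j\ge1}E\big[|\psi_j|\,I\{C-Y_j\le S_{j-1}<C\}\big]=E\big[|\psi_1|\,\#\{l\ge0:C-Y_1\le-S_{-l}<C\}\big].$$
The count is at most $Y_1+1$. ∎

## 3. Upper bounds for the bias

### 3.1. General results

The first lemma passes from the variance of a sum of gaps to the variability of the number of events in a window, wherever that window is placed. Let
$$\Delta_w(t)=N(t,t+w\mu]-w.$$

**Lemma 3.1.** *Assume (S). For every real $s$ and every integer $w\ge1$,*
$$E\int_0^{Y_1}\Delta_w^2(s+t)\,dt\le v_w+\sqrt{v_w},\qquad \|\Delta_w(s)\|\le\sqrt{v_w}+2. \tag{3.1}$$

*Proof.* Let $M_i=S_{i+w}-S_i-w\mu$, and let $A_i$ be the closed interval with endpoints $S_i$ and $S_i+M_i$. Fix $t$. Let $a$ and $b$ be the largest indices with $S_a\le t$ and $S_b\le t+w\mu$, so that $\Delta:=\Delta_w(t)=b-a-w$.

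If $\Delta>0$, each of the $\Delta$ indices $a<i\le b-w$ satisfies $S_i+M_i\le t<S_i$. Since gaps are at least 1,
$$-M_i=(S_i-t)+(t+w\mu-S_{i+w})\ge(i-a-1)+(b-i-w)=\Delta-1.$$
If $\Delta<0$, each of the $|\Delta|$ indices $b-w<i\le a$ satisfies $S_i\le t<S_i+M_i$, and
$$M_i=(t-S_i)+(S_{i+w}-t-w\mu)\ge(a-i)+(i+w-b-1)=|\Delta|-1.$$
In all cases,
$$\Delta_w^2(t)\le\sum_{i\in\mathbb Z}(|M_i|+1)\,I\{t\in A_i\}.$$

Let $\varphi(i,j)$ be $|M_i|+1$ times the length of $A_i\cap[s+S_j,s+S_{j+1})$. It depends only on differences of event times, so $E[\varphi(i,0)]=E[\varphi(0,-i)]$. The intervals $[s+S_j,s+S_{j+1})$ partition the line. Hence
$$E\int_0^{Y_1}\Delta_w^2(s+t)\,dt\le\sum_iE[\varphi(0,-i)]=E[(|M_0|+1)|M_0|]\le v_w+\sqrt{v_w}.$$
For $0\le t\le1$ we have $|\Delta_w(s+t)-\Delta_w(s)|\le1$. Since $Y_1\ge1$, Minkowski's inequality on the product of the probability space with $[0,1]$ gives the second bound. ∎

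The second lemma splits a covariance into dyadic scales.

**Lemma 3.2.** *Let $(\psi_{i+1},H_i)$ be stationary and square integrable, with $E[\psi_1]=0$. If $W$ is a power of 2, then*
$$|E[\psi_1H_0]|\le\sum_{w=1,2,4,\ldots,W/2}\frac{\sqrt{u_w}}{2w}\,\|H_w-H_0\|+\frac{\sqrt{u_W}}{W}\sqrt{\operatorname{var}(H_0)} .$$

*Proof.* Let $a,a'$ be the averages of $\psi_{i+1}$ over $0\le i<w$ and over $w\le i<2w$. Let $b,b'$ be the corresponding averages of $H_i$, and put $\kappa_w=E[ab]=E[a'b']$. Then
$$\kappa_w-\kappa_{2w}=\tfrac14E[(a-a')(b-b')].$$
Here $\|a-a'\|\le2\sqrt{u_w}/w$ and $\|b-b'\|\le\|H_w-H_0\|$. We sum over $w$, starting from $\kappa_1=E[\psi_1H_0]$. The remaining term $\kappa_W$ is a covariance, and the Cauchy–Schwarz inequality bounds it as stated. ∎

**Theorem 3.1.** *Assume (S), and let $W$ be the least power of 2 with $W\ge m$. Then*
$$B(C)\le\sum_{w=1,2,4,\ldots,W/2}\frac{\sqrt{u_w}\,(\sqrt{v_w}+2)}{w}+\frac{\sqrt{u_W}\,(\sqrt{v_m}+\mu+3)}{W}. \tag{3.2}$$
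*If (L) also holds, then*
$$B(C)\le\alpha\beta(\log_2m+2)+\alpha(\mu+10). \tag{3.3}$$

*Proof.* Let $X_i=N(S_i-C,S_i]$. By stationarity,
$$E[\psi_jJ_j]=E[\psi_1I\{-S_{1-j}<C\}]=E[\psi_1I\{X_0\ge j\}].$$
Let $c_j$ be the sign of this expectation, and put $F(x)=c_1+\cdots+c_x$ for integers $x\ge1$. Then $F$ is 1-Lipschitz and
$$B(C)=E[\psi_1F(X_0)].$$

Counting the events of $(-C,S_w]$ in two ways gives
$$X_w-X_0=w-N(-C,S_w-C].$$
Replacing $S_w$ by $w\mu$ changes the last count by at most $|S_w-w\mu|+1$. Lemma 3.1 with $s=-C$ therefore yields
$$\|X_w-X_0\|\le2\sqrt{v_w}+3.$$
Moreover, $|X_0-m-\Delta_m(-C)|\le\mu+1$, so that
$$\|X_0-m\|\le\sqrt{v_m}+\mu+3. \tag{3.4}$$
Since $\operatorname{var}(F(X_0))\le\|X_0-m\|^2$, Lemma 3.2 with $H_i=F(X_i)$ proves (3.2).

Under (L), the sum in (3.2) is at most $\alpha\beta\log_2W+7\alpha$, and the last term is at most $\alpha\beta+\alpha(\mu+3)$. As $W<2m$, (3.3) follows. ∎

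**Corollary 3.1.** *Let the gap times be stationary, with $Y_1\ge1$ and $v_w\le\beta^2w$ for all $w$. Then*
$$\big|E[\tau]-C/\mu\big|\le\frac{\beta^2}{\mu}\log_2m+K,$$
*where $K$ depends only on $\mu$ and $\beta$.*

*Proof.* In Example 2.2, $\mu\tau-C=(S_\tau-C)-g$ and $0\le S_\tau-C\le\mu+|\psi_\tau|$. Apply Lemma 2.1 and (3.3). ∎

### 3.2. Weighted estimating functions

Consider
$$\tilde g=\sum_{j\ge1}(1-S_{j-1}/C)_+\,\psi_j .$$
This is the average of $g$ over censoring times uniformly distributed on $(0,C)$. Its expectation is therefore also the bias under independent, uniformly staggered entry.

**Proposition 3.1.** *Assume (S), (L) and $Y_1\le b$ for a constant $b$. Then*
$$\Big|E[\tilde g]+\frac1\mu\sum_{l=0}^{m-1}\Big(1-\frac lm\Big)\operatorname{cov}(\psi_1,Y_{-l})\Big|\le K,$$
*where $K$ depends only on $\alpha,\beta,b$. In particular, $E[\tilde g]$ is bounded in $C$ if these cross-covariances are absolutely summable.*

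The proof is in Appendix A.1.

## 4. The sharpness of the bounds

In this section $Y_j\in\{1,2\}$, $\mu=3/2$ and $\psi_j=Y_j-3/2$. The censoring time $C$ is a large integer and $\ell=\lfloor C/3\rfloor$. Thus
$$g=S_\tau-\tfrac32\tau,\qquad S_\tau\in\{C,C+1\}. \tag{4.1}$$

### 4.1. A stationary example

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every sufficiently large integer $C$, some stationary ergodic sequence of gap times, each uniform on $\{1,2\}$, has the following properties:*

*(i) any two gap times are independent;*

*(ii) any $\ell+1$ consecutive gap times are independent;*

*(iii) $|E[g]|\ge c\log C$ and $|E[\tau]-2C/3|\ge c\log C$.*

By (i), condition (L) holds with $\alpha=\beta=1/2$. Hence (3.3) and Corollary 3.1 have the best possible order.

For a stationary sequence, $E[\tau]$ measures the frequency of pairs of events less than $C$ apart. We make distances slightly below $C$ more likely than distances slightly above it. We then cancel the correlations that this creates between gap times.

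**Step 4.1 (movable events).** A *word* is an element $T$ of $\{1,2\}^\ell$. Its events are its partial sums, from $0$ to its total length $|T|$. Let $R=\lfloor\ell/4\rfloor$. We call $p\in\{1,\ldots,R\}$ *free* in $T$ if
$$2p-2,\qquad 2p,\qquad 2p-2+2R,\qquad 2p+2R$$
are events, and exactly one of $2p-1$ and $2p-1+2R$ is an event. This *movable* event has position $2p-1+R(1-\varepsilon_p)$, where $\varepsilon_p=\pm1$.

Reversing $\varepsilon_p$ exchanges a gap of length 2 with two gaps of length 1. The result is a word with the same total length and the same free indices. The words therefore split into classes, which we call *skeletons*, within which the signs of the free indices vary freely. For a uniform word, these signs are independent and fair given the skeleton.

For i.i.d. uniform gaps, let $r_t$ be the probability that $t$ is an event. Then $r_0=1$ and $1-r_t=r_{t-1}/2$, so $r_t\ge1/2$. Since $4R\le\ell$, a uniform word satisfies
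$$P(p\text{ is free})=2\cdot\tfrac14\cdot\tfrac12\,r_{2p-2}\,r_{2R-2}\ge\tfrac1{16}. \tag{4.2}$$

**Step 4.2 (linking two words).** Let $d=\lfloor\ell^{1/3}\rfloor$. For integers $y$, put $h(y)=-1/(10y)$ if $1\le|y|\le d$, and $h(y)=0$ otherwise. We use the classical bound
$$\Big|\sum_{y=1}^d\frac{\sin y\omega}{y}\Big|\le1+\pi .$$
For $0<\omega\le\pi$, it follows from $|\sin y\omega|\le y\omega$ when $y\le1/\omega$ and from summation by parts for the other terms. Consequently, convolution with $h$ has norm less than 1 on square-summable sequences. The same is true of its submatrix $(h(z+2q-2p))_{1\le p,q\le R}$, for any integer $z$.

There exist, therefore, jointly Gaussian vectors $G,G'$, each standard normal in $\mathbb R^R$, with $E[G_pG'_q]=h(z+2q-2p)$. Let $\varepsilon_p$ and $\varepsilon'_q$ be the signs of their coordinates. By the arcsine formula for Gaussian signs,
$$E[\varepsilon_p\varepsilon'_q]=\rho(z+2q-2p),\qquad \rho=\tfrac2\pi\arcsin h.$$
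For $1\le|y|\le d$, the sign of $\rho(y)$ is opposite to that of $y$, and $|\rho(y)|\ge1/(5\pi|y|)$.

To *link two words at offset $z$*, we keep their skeletons and draw new vectors $G,G'$. We then use $\varepsilon$ for the free indices of the first word and $\varepsilon'$ for those of the second.

**Step 4.3 (blocks).** Take four independent uniform words $T_1,T_2,T_2^*,T_3$, and put
$$z=|T_1|+|T_2|-C,\qquad z^*=|T_1|+|T_2^*|-C.$$
Link $(T_1,T_3)$ at offset $z$ to obtain $(T_1',T_3')$, and at offset $z^*$ to obtain $(T_1^*,T_3^*)$. We define three types of blocks of $3\ell$ gaps:
$$\mathrm I=(T_1',T_2,T_3'),\qquad \mathrm{II}=(T_1^*,T_2,T_3^*),\qquad \mathrm{III}=(T_1^*,T_2,3-T_3^*).$$
In type III the subtraction is applied to each gap, so it interchanges 1 and 2.

Under $P_+$, we concatenate independent blocks, a fair coin choosing type I or III for each. Under $P_-$, the coin chooses type II or III. In both cases we then delete a number of initial gaps chosen independently and uniformly from $\{0,\ldots,3\ell-1\}$. Both laws are stationary and ergodic, being factors of a tower of constant height over an i.i.d. sequence.

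**Lemma 4.1.** *Both $P_+$ and $P_-$ satisfy (i) and (ii).*

*Proof.* It suffices to argue before the initial deletion. The offsets depend only on the skeleton of $T_1$ and on $T_2,T_2^*$. Given these and the skeleton of $T_3$, each sign vector taken separately is uniform. Hence, in every type of block, the first $2\ell$ gaps are i.i.d. uniform, and so are the last $2\ell$. A run of $\ell+1$ gaps cannot meet both the first and the third word of one block. Since blocks are independent, (ii) follows.

For (i), only pairs with one gap in the first word and one in the third word of a block remain. The pairs $(T_1',T_3')$ and $(T_1^*,T_3^*)$ have the same law, as we see by interchanging $T_2$ and $T_2^*$. The covariance of two such gaps is thus the same in types I and II, and has the opposite sign in type III. It vanishes in both mixtures. Uncorrelated two-valued variables are independent. ∎

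**Lemma 4.2.** *For large $C$, $E_+[\tau]-E_-[\tau]\ge c\log C$.*

*Proof.* Consider the sequences before the initial deletion, and assign to each block the $3\ell$ events at which its gaps begin. Let $\Pi_\pm$ be the number of unordered pairs of events less than $C$ apart, with at least one event in the first block. Since $\tau=\#\{j\ge0:S_j<C\}$,
$$E_\pm[\tau]=1+\frac{E[\Pi_\pm]}{3\ell}. \tag{4.3}$$

Build the two sequences from the same coins, the same four words in each block and the same blocks of type III. Condition on the coins, on the blocks of type III that occur, and, in every other block, on $T_2,T_2^*$ and the skeletons of $T_1,T_3$. The two sequences now differ only in the positions of movable events.

Each such position is governed by a fair sign. Two signs are independent unless they belong to the first and third words of one block. Only such pairs in the first block contribute to $E[\Pi_+-\Pi_-]$, and only when this block is not of type III.

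Let $\mathbf 1_{pq}$ indicate that $p$ is free in $T_1$ and $q$ is free in $T_3$. Put
$$\xi=z+2q-2p,\qquad \xi^*=z^*+2q-2p.$$
In both sequences, the distance between the two movable events is $C+\xi+R(\varepsilon_p-\varepsilon'_q)$. Expand the indicator that it is less than $C$ in the basis $1,\varepsilon_p,\varepsilon'_q,\varepsilon_p\varepsilon'_q$. The last coefficient is $\chi(\xi)/4$, where
$$\chi(y)=2I\{y<0\}-I\{y<-2R\}-I\{y<2R\}.$$
Thus $\chi=1$ on $[-2R,0)$, $\chi=-1$ on $[0,2R)$, and $\chi=0$ elsewhere. The conditional mean of $\varepsilon_p\varepsilon'_q$ is $\rho(\xi)$ in type I and $\rho(\xi^*)$ in type II. It follows that
$$
\begin{aligned}
E[\Pi_+-\Pi_-]&=\frac18\sum_{p,q}E\big[\mathbf 1_{pq}\,\chi(\xi)\{\rho(\xi)-\rho(\xi^*)\}\big]\\
&=\frac18\sum_{p,q}E\big[\mathbf 1_{pq}\,\rho(\xi)\{\chi(\xi)-\chi(\xi^*)\}\big].
\end{aligned}
$$
For the second equality we interchanged $T_2$ and $T_2^*$ in the subtracted term.

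Since $d<2R$, we have $\rho(\xi)\chi(\xi)=|\rho(\xi)|$. Every integrand in the last sum is therefore nonnegative, and it is at least $\mathbf 1_{pq}|\rho(\xi)|$ when $\xi\xi^*<0$. Hence
$$E[\Pi_+-\Pi_-]\ge\frac18\sum_{p,q}E\big[\mathbf 1_{pq}\,|\rho(\xi)|\,I\{\xi\xi^*<0\}\big]. \tag{4.4}$$

We restrict (4.4) to $R/3\le p\le2R/3$ and to the event
$$\Gamma=\Big\{\big||T_1|-\tfrac32\ell\big|\le\ell^{2/3},\ \ \big||T_2|-\tfrac32\ell\big|\le\sqrt\ell\Big\}.$$
The length of a uniform word has variance $\ell/4$. For large $\ell$, we have four estimates.

1. By (4.2), Chebyshev's inequality and the independence of $T_1$ and $T_2$, the event that $\Gamma$ holds and $p$ is free in $T_1$ has probability at least $1/32$.
2. Independently of $T_1,T_2,T_2^*$, the index $q$ is free in $T_3$ with probability at least $1/16$.
3. On $\Gamma$, if $1\le|\xi|\le d$, then $\xi^*$ differs from $|T_2^*|-3\ell/2$ by at most $d+\sqrt\ell$. By the central limit theorem, $P(\xi\xi^*<0\mid T_1,T_2,T_3)\ge1-\Phi(2)-o(1)\ge1/50$, where $\Phi$ is the standard normal distribution function.
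4. On $\Gamma$, $|z|\le\ell^{2/3}+\sqrt\ell+2$. As $q$ runs from 1 to $R$, $\xi$ takes every value in $[-d,d]$ with the parity of $z$. Thus $\sum_q|\rho(\xi)|\ge c\log\ell$.

There are at least $R/4$ admissible values of $p$, so (4.4) is at least $c\,\ell\log\ell$. The lemma follows from (4.3). ∎

*Proof of Theorem 4.1.* By Lemma 4.2, one of the laws $P_+,P_-$ satisfies $|E[\tau]-2C/3|\ge c\log C$. For this law, (4.1) gives the bound on $E[g]$, and Lemma 4.1 gives (i) and (ii). ∎

### 4.2. Finite-lag models and a fixed process

The next result describes the benefit of conditioning on more of the past.

**Theorem 4.2.** *Let $\mathcal B_k(C)$ be the supremum of $|E[g]|$ over stationary sequences with values in $\{1,2\}$ that satisfy*
$$E[Y_j\mid Y_{j-k},\ldots,Y_{j-1}]=3/2 .$$
*For all large integers $C$ and all $1\le k\le C/3$,*
$$c\,(C/k+\log C)\le\mathcal B_k(C)\le K\,(C/k+\log C).$$
*The upper bound holds for all stationary gap times $Y_j\ge1$ that are uncorrelated at lags $1,\ldots,k$, with $\psi_j=Y_j-\mu$ and $K$ depending on their mean and variance.*

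Thus increasing $k$ from $C/\log C$ to $C/3$ does not improve the worst-case order.

The law in Theorem 4.1 depends on $C$. For a single law we have the following statement.

**Corollary 4.1.** *For every positive function $r(C)=o(\log C)$, there is a stationary, pairwise independent sequence, uniform on $\{1,2\}$, such that $|E[g]|\ge r(C)$ for infinitely many integers $C$. In particular, its renewal remainder can be unbounded.*

The proofs are in Appendices A.2 and A.3.

### 4.3. The role of stationarity

Linear growth of the variances does not imply (3.3) without stationarity.

**Example 4.1.** Let $P_0$ be the i.i.d. uniform law. Let $D_1,D_2,D_3$ be the sums of $\psi_j$ over the first $\ell$ gaps, the next $\ell$ gaps and the following $\lfloor\sqrt\ell\rfloor$ gaps. Consider the density
$$1-\operatorname{sgn}(D_1)\operatorname{sgn}(D_3)\,I\{|D_1|\ge4\sqrt\ell,\ |D_2|\le\sqrt\ell\}$$
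with respect to $P_0$. Integrating out the first group or the third group gives 1, so property (ii) holds. The density is at most 2, so a sum of $w$ consecutive gaps has variance at most $w/2$.

Only the third group contributes to $E[g]$. For an earlier term, we see this by integrating out that group. For a later term, we integrate out its own gap. Where the indicator equals 1, the third group begins at or after $C$ if $D_1>0$, and ends before $C$ if $D_1<0$. By the central limit theorem,
$$E[g]=P_0\big(D_1\le-4\sqrt\ell,\ |D_2|\le\sqrt\ell\big)\,E_0|D_3|\ge c\,C^{1/4}.$$

## 5. The asymptotic bias of estimators

Let $I_j^{obs}=I\{S_j\le C\}$ and $I_j^{cen}=I\{S_{j-1}<C<S_j\}$, so that $J_j=I_j^{obs}+I_j^{cen}$. For $n$ subjects, the imputed estimating function (2.17) of [15] is
$$\hat g_n(\theta)=\sum_{i=1}^n\sum_jf_{ij}(\theta)\bigg(Z_{ij}(\theta)I_{ij}^{obs}-I_{ij}^{cen}\,\frac{\sum_{l=1}^nZ_{lj}(\theta)I_{lj}^{obs}}{\sum_{l=1}^nI_{lj}^{cen}}\bigg).$$
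The second term is omitted when nobody is censored at occasion $j$.

Put $\bar f_j=E[f_j\mid I_j^{cen}=1]$, with $\bar f_j=0$ if the conditioning event has probability zero. There are finitely many occasions, so the strong law gives, almost surely,
$$n^{-1}\hat g_n(\theta)\to\gamma(\theta)=\sum_jE\big[(f_j-\bar f_j)Z_jI_j^{obs}\big], \tag{5.1}$$
provided the variables involved are integrable.

**Theorem 5.1.** *Fix a component of $f_j(\theta_0)$ and assume that it is bounded by 1 in absolute value. Suppose that, given the baseline covariates, (S) and (L) hold at $\theta_0$ for both $\psi_j=f_jZ_j$ and $\psi_j=Z_j$. Assume that $\alpha,\beta$ are nonrandom and that $\mu\le\bar\mu\le C$ for a constant $\bar\mu$. Then the corresponding component of $\gamma$ satisfies*
$$|\gamma(\theta_0)|\le2\alpha\beta\log_2C+K,$$
*where $K$ depends only on $\alpha,\beta,\bar\mu$.*

*Proof.* We write
$$\gamma(\theta_0)=\sum_jE[f_jZ_jJ_j]-\sum_j\bar f_j\,E[Z_jJ_j]-\sum_jE[(f_j-\bar f_j)Z_jI_j^{cen}].$$
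Since $|\bar f_j|\le1$, the conditional form of (3.3) bounds each of the first two sums. The third is at most $2E|Z_\tau|\le2\alpha(\beta+\bar\mu+1)$ in absolute value, by Lemma 2.1. ∎

We now show that the bias of Theorem 4.1 passes to the estimators.

**Theorem 5.2.** *Let $C$ be a large integer, let $P$ be the law in Theorem 4.1, and take $V_j=1$.*

*(a) Suppose that all subjects follow $P$ and that $\mu_j(\theta)=\theta$. As $n\to\infty$, the root of $\sum_i\sum_{j\le\tau_i}Z_{ij}(\theta)=0$ converges almost surely to a limit $\theta^*$ with*
$$c\,\frac{\log C}{C}\le|\theta^*-\theta_0|\le K\,\frac{\log C}{C}. \tag{5.2}$$

*(b) Let $x\in\{0,1\}$ be a treatment indicator with mean $\delta$. Suppose that treated subjects follow $P$ and that controls have i.i.d. uniform gaps on $\{1,2\}$. Take $\mu_j(\theta)=3/2+\theta x$, so that $\theta_0=0$. If $\delta>0$ is small enough, depending on $C$, the root of $\hat g_n(\theta)=0$ converges almost surely to a limit satisfying (5.2).*

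*Proof.* In (a) the root is $\sum_iS_{i\tau_i}/\sum_i\tau_i$, so $\theta^*-\theta_0=E_P[g]/E_P[\tau]$. Since $C/2\le\tau\le C$, Theorems 3.1 and 4.1 give (5.2).

In (b), $f_j=x$. A gap that strictly contains the integer $C$ has length 2, so $Z_j(0)I_j^{cen}=I_j^{cen}/2$. As $E[(x-\bar f_j)I_j^{cen}]=0$, we may replace $I_j^{obs}$ by $J_j$ in $\gamma(0)$. For controls, $E[\psi_jJ_j]=0$. Hence
$$\gamma(\theta)=\delta\sum_j(1-\bar f_j)\big\{E_P[\psi_jJ_j]-\theta\,P(S_j\le C)\big\}.$$
The function $\hat g_n$ is affine in $\theta$, so by (5.1) its root converges to
$$\theta^*=\frac{\sum_j(1-\bar f_j)\,E_P[\psi_jJ_j]}{\sum_j(1-\bar f_j)\,P(S_j\le C)}.$$
We have $0\le\bar f_j\le1$, and no gap with $j\le C/2$ is censored. The denominator therefore lies between $\lfloor C/2\rfloor$ and $C$. By (3.3), the numerator is at most $K\log C$ in absolute value.

Every finite string of gaps has positive probability for controls. Thus each $\bar f_j$ tends to 0 as $\delta\to0$, and the numerator tends to $E_P[g]$. Theorem 4.1 completes the proof. ∎

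**Remark 5.1.** These examples satisfy the censoring conditions of [15] at $\theta_0$. Assumption (A) holds because $C$ is constant, (B) holds because a censored gap always has length 2, and (T2) holds because $\tau\le C$. The hypothesis that fails is the specification given the entire history. The bias in (5.2) exceeds the nominal sampling order $(nC)^{-1/2}$ once $n$ is large compared with $C/\log^2C$.

## 6. Comparison with similar results and conclusion

The results in [1], [5], [6], [7] and [9] give finer conclusions than ours under structural assumptions on the dependence. The Lorden-type inequality of [8] treats dependent gaps under comparison conditions on their distributions. It bounds the residual time, which in our setting is controlled by Lemma 2.1. Our logarithm comes from the failure of Wald's identity.

Closest to Section 3 is the second-order theory of stationary point processes. The variance of the counts is an integral of the renewal remainder (see [3]), and its relation to the variance of sums of gaps is studied in [4]. This identity controls the remainder on average over $C$, in the spirit of Proposition 3.1 for a constant mean. Theorem 3.1 gives a bound at each $C$, for any stationary term $\psi_j$ and any bounded nonrandom weights. The interchange of indices in Lemmas 2.1 and 3.1 is the usual mass transport argument of Palm theory. Lemma 3.2 is a stationary version of the dyadic estimate for Young's integral [16], used here at the critical exponent.

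For Section 4, the closest construction known to us is that of Narayanan [13]. It uses a harmonic drift, and cancels correlations by mixing, to obtain pairwise independent walks of $n$ steps with expected maximum of order $\sqrt n\log n$. Both constructions exploit the classical fact that the truncated kernel $1/y$ has bounded operator norm and logarithmically large absolute sum. We place this kernel in calendar time, at distance $C$. The movable events then make its effect on $E[\tau]$ exactly computable for a stationary sequence.

Our lower bounds concern the stopped estimating functions with a common censoring time. They are not minimax bounds over all estimators, and Proposition 3.1 gives a weighting with bounded bias in the example of Theorem 4.1. The constant $c$ is small and we have not optimized it. We also leave open whether one stationary, pairwise independent sequence of bounded gaps can have $\limsup|E[g]|/\log C>0$.

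Within these limits, the extent to which Proposition 2.1 of [15] survives without a full-history model is determined. Under (S) and (L), the bias is at most logarithmic in the length of the study. Neither pairwise independence nor a correct conditional law given the last $\lfloor C/3\rfloor$ gaps improves this order.

## Appendix A: Remaining proofs

### A.1. Proof of Proposition 3.1

Define
$$\tilde X_i=\sum_{l\ge0}\Big(1-\frac{S_i-S_{i-l}}C\Big)_+,\qquad Q_i=\frac1\mu\sum_{l=0}^{m-1}\Big(1-\frac lm\Big)(Y_{i-l}-\mu),\qquad H_i=\tilde X_i+Q_i.$$
By stationarity, $E[\tilde g]=E[\psi_1\tilde X_0]$. We must therefore bound $E[\psi_1H_0]$.

The function $t\mapsto\sum_{S_j\le t}(1-(t-S_j)/C)_+$ equals $\tilde X_i$ at $S_i$. It jumps by 1 at each event, and has derivative $-N(t-C,t]/C$ almost everywhere between events. Subtracting $Q_0$ from $Q_1$ term by term, we obtain
$$H_1-H_0=-\frac1C\int_0^{Y_1}\Big(N(t-C,t]-\frac C\mu\Big)dt-\frac{S_0-S_{-m}-m\mu}{m\mu}.$$
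The integrand differs from $\Delta_m(t-C)$ by at most $\mu+2$. By the Cauchy–Schwarz inequality, $Y_1\le b$ and (3.1), the integral has $L^2$ norm at most $K\sqrt m$. Hence $\|H_1-H_0\|\le K/\sqrt m$, and so $\|H_w-H_0\|\le Kw/\sqrt m$.

Next,
$$\tilde X_0=\frac1C\int_0^CN(-t,0]\,dt,\qquad Q_0=\frac1{m\mu}\sum_{r=1}^m(S_0-S_{-r}-r\mu).$$
We apply (3.4) with $t$ in place of $C$ when $t\ge\mu$, and use $N(-t,0]\le\mu+1$ otherwise. Together with (L), this gives $\operatorname{var}(H_0)\le Km$. Lemma 3.2, with $W$ as in Theorem 3.1, now yields
$$|E[\psi_1H_0]|\le K\sum_{w=1,2,4,\ldots,W/2}\sqrt{w/m}+K,$$
which is bounded. ∎

### A.2. Proof of Theorem 4.2

Let $s^2=\operatorname{var}(Y_1)$. For $w\le k$ we have $v_w=s^2w$. For $w>k$, we split the sum into at most $2w/k$ groups of at most $k$ consecutive terms. In both cases,
$$\sqrt{u_w}=\sqrt{v_w}\le s\big(\sqrt w+2w/\sqrt k\big).$$
The term of (3.2) at scale $w$, including the last term at scale $W$, is at most $K(1+w/k)$. Summation proves the upper bound.

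Theorem 4.1 gives $\mathcal B_k(C)\ge c\log C$. For the other term, draw $k+1$ independent uniform gaps and repeat them periodically. This sequence is stationary, and any $k+1$ consecutive gaps are independent.

Let $\bar Y$ be the average over one period. Given $\bar Y$, the sequence is stationary with mean $\bar Y$. Complete periods then have a fixed sum, and the variance formula for sampling without replacement gives $\operatorname{var}(S_w\mid\bar Y)\le w/4$. By Corollary 3.1, whose constants are uniform for means in $[1,2]$,
$$E[\tau]\ge C\,E[1/\bar Y]-K\log C.$$
With $\mu=3/2$,
$$E[1/\bar Y]-\frac1\mu=E\Big[\frac{(\bar Y-\mu)^2}{\mu^2\bar Y}\Big]\ge\frac1{18(k+1)}.$$
By (4.1), $\mathcal B_k(C)\ge C/(12(k+1))-K\log C$. Since $\log C\le K\mathcal B_k(C)$, we obtain $C/k\le K\mathcal B_k(C)$. The two lower bounds together prove the theorem. ∎

### A.3. Proof of Corollary 4.1

Choose large integers $C_1,C_2,\ldots$ with $C_{i+1}\ge3C_i$. Let $P_i$ be the law of Theorem 4.1 for $C_i$, and put $P=\sum_i2^{-i}P_i$. All the $P_i$ have the same two-dimensional marginals, so $P$ is stationary and pairwise independent.

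Take the censoring time $C_i$. If $j>i$, the first $C_i$ gaps are independent under $P_j$, and $E_{P_j}[g]=0$.

If $j<i$, we condition on the initial deletion and extend the sum $g$ to the end of the block containing gap $\tau$. The blocks, including the incomplete first one, are independent and have centred sums. The extended sum thus has mean zero by optional stopping. It differs from $g$ by at most $C_j/2$. Therefore
$$|E_P[g]|\ge2^{-i}c\log C_i-C_{i-1}.$$
Since $r(C)=o(\log C)$, we can choose $C_i$ recursively so that the right side is at least $r(C_i)$. The last assertion follows from (4.1), by taking $r$ tending to infinity. ∎
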